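# Strong recall noise cancels the capacity gain of dendritic non-linearities on random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear dendrites let a model neuron with excitatory synapses store more random associations than a perceptron, and simulations suggest that they also improve its tolerance of noise. We ask whether the gain in capacity survives when recall takes place through noisy inputs or synapses. We consider independent patterns and many synapses per branch, none of them dominant. All but a vanishing fraction of the patterns must be recalled with a prescribed error probability. We prove that above a finite noise level, independent of the number of branches, no monotone rule for combining the branch inputs has a larger capacity than linear summation. For neurons that add the outputs of many regular branches, we give an explicit noise level, which is asymptotically sharp at small error probability. Finally, we treat wide neurons with statistically identical branches, a small dendritic threshold and a smooth, curved operating point. There the effects of the non-linearity on capacity and on sparsity change sign together. In strong noise, fewer than half of the synapses are silent at capacity.

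---

Synaptic inputs to one dendritic branch of a pyramidal cell sum non-linearly [2], which suggests that a neuron can store more than a perceptron [3]. Lauditi et al. [1] quantified this for a two-layer neuron with non-negative weights and an experimentally motivated transfer function. Their replica calculation predicts a larger capacity and more silent synapses than in the linear neuron. In their simulations, the trained non-linear neuron also suffers less from input flips and synaptic noise.

In that work, capacity is computed without noise, and robustness is measured afterwards on the weights found by one algorithm. A synapse, however, is noisy at every recall. Which dendritic non-linearity is best if the stored patterns must survive this noise?

For the perceptron, tolerance of noise amounts to a margin, whose effects are well understood [7–9]. For wide tree networks, replica calculations give the capacity as a function of the activation [4–6]. The closest work is that of Zavatone-Veth and Pehlevan [5], who observed that a non-linearity can lower the capacity at large somatic margin. As they note, that comparison changes when the activation is rescaled. Noise that passes through the non-linearity has no such ambiguity. General trade-offs between memorization and robustness [10] hold up to constants and logarithms, and so cannot rank two neurons with equally many synapses.

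Here we show that in strong noise the best non-linearity is none at all. The upper bounds start from Gordon's inequality [11], which Stojnic applied to perceptrons and tree networks [12]. We use it as Montanari and Zhou did to bound the law of a single projection [13]. The lower bounds use an iteration of Bolthausen's type [14, 15]. The main new step is a proof that half-spaces exactly solve the resulting geometric problem in every dimension. It is related in spirit to dimension-free stability results for Gaussian half-spaces [16], but does not use them. The proofs are in the appendices.

## I. Single neuron model

The neuron of [1] has $K$ branches with $n=N/K$ synapses each. It fires when

$$\sum_{l=1}^K g(\lambda_l)>K\theta_s,\qquad \lambda_l=\frac1{\sqrt n}\sum_{i=1}^nW_{li}\xi_{li}-\sqrt n\,\theta_d, \tag{1}$$

where $W_{li}\ge0$ and $g$ is non-decreasing. Weights are of order one in [1]. We assume only that no weight exceeds $n^{1/7}$ times the root mean square weight of its branch, and call such weights *admissible*.

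Throughout, $\zeta$ is a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $H=1-\Phi$.

### Noise

Inputs are independent Bernoulli variables with mean $f_{\rm in}\in(0,1)$. At recall, each input $\xi$ is replaced independently by a variable $\tilde\xi\ge0$ whose law depends only on $\xi$ and has a finite third moment. Set $\tilde f=\mathbb E\tilde\xi$ and $u=\mathbb E[\tilde\xi\mid\xi=1]-\mathbb E[\tilde\xi\mid\xi=0]$. We assume that $u$ is positive, and so is the noise-to-signal ratio

$$s^2=\frac{\mathbb E\,\mathrm{Var}(\tilde\xi\mid\xi)}{u^2f_{\rm in}(1-f_{\rm in})}.$$

This covers both kinds of noise tested in [1]:

- Flips of probability $\rho<1/2$ give $s^2=\rho(1-\rho)/[(1-2\rho)^2f_{\rm in}(1-f_{\rm in})]$.
- Multiplicative synaptic noise with coefficient of variation $\mathrm{CV}$ gives $s^2=\mathrm{CV}^2/(1-f_{\rm in})$.

### General dendritic trees

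Let $w_l=W_l/|W_l|$, and define the normalized noisy input of branch $l$ by

$$y_l=\frac{\sum_i w_{li}(\tilde\xi_{li}-\tilde f)}{u\sqrt{f_{\rm in}(1-f_{\rm in})}}.$$

At recall $\lambda_l=b_l+q_ly_l$, with bias and gain

$$b_l=\frac{\tilde f\sum_iW_{li}-n\theta_d}{\sqrt n},\qquad q_l=u\sqrt{f_{\rm in}(1-f_{\rm in})}\,\frac{|W_l|}{\sqrt n}. \tag{2}$$

A *readout* is any function $F:\mathbb R^K\to\{0,1\}$ of $y$ that is non-decreasing in each coordinate. Every neuron (1) defines a readout. So do neurons with a different non-linearity on each branch, and trees of any depth built from non-decreasing operations.

### Learning task

There are $P=\alpha N$ independent patterns. Their labels $\sigma^\mu=\pm1$ are independent, and equal $+1$ (fire) with probability $f\in(0,1)$. Fix a reliability $\kappa>0$ and put

$$\bar\kappa=2\kappa\sqrt{f(1-f)}.$$

Let $n\to\infty$ at fixed $K$. A load $\alpha$ is *attainable* in a class of neurons if, with probability tending to one, some neuron of the class with admissible weights recalls all but $o(P)$ patterns with error probability at most $H(\kappa)+o(1)$ each. Both the weights and the readout may depend on the patterns. The *capacity* of the class is the supremum of its attainable loads.

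## II. Storage capacity

### The linear neuron

With $\sigma$ a random label independent of $\zeta$, define

$$\Psi(r,S)=\min_\theta\ \mathbb E\,a^2,\qquad a=\big(r-\sigma(\theta+\sqrt S\,\zeta)\big)_+ . \tag{3}$$

From now on, $a$ is evaluated at the minimizing $\theta$. The capacity of the sign-constrained perceptron is given by the Gardner-type expression [7, 9]

$$\alpha^{\rm perc}=\frac1{2\Psi(\kappa s,1)}.$$

We recover it as the case $K=1$ below.

### Arbitrary dendritic trees

Let $\alpha_K$ be the capacity of the class of all readouts on $K$ branches.

**Theorem 1.** *(a) We have $\alpha_1=\alpha^{\rm perc}$. For every $K$ and every $s>0$,*

$$\alpha^{\rm perc}\le\alpha_K\le\frac1{2\bar\kappa^2s^2}\le\Big(1+\frac1{\bar\kappa^2s^2}\Big)\alpha^{\rm perc}.$$

*(b) There is a finite $s_0$, depending only on $\kappa$ and $f$, such that*

$$\alpha_K=\alpha^{\rm perc}\qquad\text{for all }K\text{ and all }s\ge s_0 .$$

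The reason is that learning can displace the vector of branch inputs by at most $1/(2\alpha)$ in mean square, whatever $K$ is. This budget pays for separating the two classes by more than the noise, and for cancelling the random part of each pattern's input. A curved decision boundary can reduce the second cost, but it raises the first. In strong noise this trade never pays.

### Limit of many branches

The level $s_0$ is not explicit. It can be made explicit for the wide neurons studied in [1]. Consider additive readouts $F=\mathbf 1\{\sum_lg_l(y_l)>T\}$ with non-decreasing *profiles* $g_l$. Call such a readout *$L$-regular* if

$$g_l(y+1)-g_l(y)\le L\quad\text{for all }l,y,\qquad \frac1K\sum_l\mathrm{Var}\,g_l\big(\sqrt{1+s^2}\,\zeta\big)\ge\frac1L .$$

Step, ReLU and saturating profiles are all allowed. The second condition excludes neurons in which almost all branches are nearly constant.

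For a profile $g$, let $\bar g(z)$ and $v(z)$ be the mean and the variance of $g(z+s\zeta)$. The effective order parameters are

$$\Gamma_0=\mathrm{Var}\,\bar g(\zeta),\quad \Gamma_1=\mathbb E\,\bar g'(\zeta)^2,\quad \Gamma_2=\mathbb E\,\bar g''(\zeta)^2,\quad \Gamma_s=\mathbb E\,v(\zeta).$$

A *shape* is a non-decreasing function $\eta\ge0$ with $\mathbb E\,\eta(\zeta)^2=1$. We set $\omega=\mathbb E[\zeta\eta(\zeta)]$, and Cauchy–Schwarz gives $\omega^2\le1/2$. Consider the neurons in which every branch has profile $g$, the threshold $T$ is free, and the empirical law of $\sqrt n\,w_{li}$ on each branch tends to that of $\eta(\zeta)$ in quadratic Wasserstein distance. Let $\alpha_c(g,\eta)$ be the limit superior of their capacity as $K\to\infty$.

**Theorem 2.** *(a) Suppose that*

$$\bar\kappa s^2\ge1. \tag{4}$$

*Then, for every $L$, the capacity of $L$-regular neurons is at most $\alpha^{\rm perc}+o(1)$ as $K\to\infty$.*

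*(b) For every $s>0$, every shape $\eta$, and every non-constant profile $g$ with bounded unit increments,*

$$\alpha_c(g,\eta)\le\frac{\omega^2\,\Gamma_1}{\Psi(\kappa\sqrt{\Gamma_s},\Gamma_0)} . \tag{5}$$

*Under (4), the right side is strictly below $\alpha^{\rm perc}$ unless $g$ is affine. Equality holds in (5) if $\eta$ is Lipschitz and non-constant and, with $a$ and $\Psi$ taken at $(\kappa\sqrt{\Gamma_s},\Gamma_0)$,*

$$\mathbb E\,\eta'(\zeta)^2\left[\frac{\Gamma_1\,\mathbb P(a>0)}{\Psi}+\frac{\Gamma_2}{\Gamma_1}\right]<1 . \tag{6}$$

The right side of (5) is the noisy counterpart of the replica symmetric capacities of [1, 5]. Condition (6) has the form of the de Almeida–Thouless stability condition [6].

## III. Distribution of synaptic weights and silent synapses

We now return to the neuron (1) with given $g$, $\theta_d$ and $\theta_s$. As in [1], we take all branches to be statistically identical, with one shape $\eta$ and one bias $b$. By (2), a bounded bias forces the mean weight to be $\theta_d/\tilde f$. The gain is then

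$$q=\frac{c_0\theta_d}{\mathbb E\,\eta(\zeta)},\qquad c_0=\frac{u\sqrt{f_{\rm in}(1-f_{\rm in})}}{\tilde f}.$$

The bias is fixed by $\mathbb E\,g(b+q\sqrt{1+s^2}\,\zeta)=\theta_s$. A correction to $b$ of order $K^{-1/2}$ plays the role of the free threshold. The branch-symmetric capacity is therefore defined as

$$\alpha^{\rm sym}=\sup_\eta\ \alpha_c\big(g(b+q\,\cdot),\eta\big).$$

Its behaviour is governed by one number,

$$\chi=\kappa s^3\,\mathbb E\,a-\mathbb P(a>0),\qquad a\text{ taken at }(\kappa s,1). \tag{7}$$

For $f=1/2$ and $x=\kappa s$, this is $\chi=\kappa s^3[x\Phi(x)+\phi(x)]-\Phi(x)$.

**Theorem 3.** *Let $g$ be non-decreasing and Lipschitz. Suppose that it is smooth near a point $b_0$ where $g(b_0)=\theta_s$, $g'(b_0)>0$ and $g''(b_0)\ne0$. For small enough $\theta_d>0$, the supremum defining $\alpha^{\rm sym}$ is attained. Every optimal weight distribution is a truncated Gaussian together with a mass $p_0$ at zero. As $\theta_d\to0$ with the other parameters fixed,*

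$$\frac{\alpha^{\rm sym}}{\alpha^{\rm perc}}=1-\Lambda\theta_d^2+O(\theta_d^4),\qquad 2p_0=1-\Lambda\theta_d^2+O(\theta_d^4),$$

*where*

$$\Lambda=\pi c_0^2\,\alpha^{\rm perc}\Big(\frac{g''(b_0)}{g'(b_0)}\Big)^2\chi .$$

The Polsky function of [1] meets these assumptions whenever $\theta_s$ lies in the range of its sigmoidal part. This includes the value $\theta_s=0.5$ used there.

When $\chi<0$, Theorem 3 confirms both predictions of [1] at small $\theta_d$: the capacity exceeds that of the perceptron, and more than half of the synapses are silent. When $\chi>0$, both are reversed. Concentrating a fixed total weight on fewer synapses raises the gain, so the branch explores more of the curvature of $g$. This helps in weak noise. In strong noise the neuron does better by spreading its weight out.

Theorem 3 also shows that (4) is nearly the best possible condition. If $\kappa\to\infty$ with $f$ and $\bar\kappa s^2=c$ fixed, then $\kappa s\to\infty$. Hence $\mathbb P(a>0)\to1$ and $\mathbb E a/(\kappa s)\to4f(1-f)$, so that $\chi\to c^2-1$. The constant 1 in (4) therefore cannot be lowered.

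The gap is already small at moderate reliability. Take $f=1/2$ and $\kappa=2$, an error probability of 2.3%. Some wide regular neuron beats the perceptron whenever $s^2\le0.47$, and none does when $s^2\ge0.5$.

## IV. Conclusions and future directions

For random associations, the capacity gain from dendritic non-linearities belongs to the weak-noise regime. Beyond a finite noise level, neither more branches nor more layers restore it.

For wide regular neurons, that level is modest. Synapses that transmit with probability $p_r$ have $\mathrm{CV}^2=(1-p_r)/p_r$. At $\kappa=2$ and $f_{\rm in}=f=1/2$, condition (4) holds for $p_r\le0.8$. At the coding levels $f_{\rm in}=f=0.05$ used for the fit to cortical data in [1], it holds for $p_r\le0.47$.

These results do not contradict the simulations of [1], which compare particular trained weights at a fixed load. They also say nothing about generalization on structured data, where a non-linearity may be needed to express the task at all.

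We do not know whether (4) suffices for every $K$ and every readout. The narrow range where $\chi\ge0$ but (4) fails also remains open, as do the effect of dominant synapses and the fraction of silent synapses at large $\theta_d$.

## Appendix A: Analytical methods

Below, $Z$ and $\gamma$ are standard Gaussian vectors, independent of the label $\sigma$. The norm $|\cdot|$ is Euclidean for vectors and Hilbert–Schmidt for matrices.

### 1. Properties of $\Psi$

The minimizer in (3) satisfies $\mathbb E[\sigma a]=0$. The conditional means $a_\pm=\mathbb E[a\mid\sigma=\pm1]$ thus obey $fa_+=(1-f)a_-$. Jensen's inequality gives $a_++a_-\ge2r$. Hence $\mathbb Ea\ge4f(1-f)r$. Differentiation and Gaussian integration by parts then give

$$\frac{\partial\Psi}{\partial (r^2)}=\frac{\mathbb Ea}{r}\ge4f(1-f),\qquad \frac{\partial\Psi}{\partial S}=\mathbb P(a>0),\qquad \Psi=r\,\mathbb Ea+S\,\mathbb P(a>0). \tag{8}$$

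Dropping the positive part in (3) gives the upper bound in

$$4f(1-f)r^2\le\Psi(r,S)\le4f(1-f)r^2+S . \tag{9}$$

### 2. Reduction to Gaussian noise

Let $X_l$ be the $P\times n$ matrix with entries $x^\mu_{li}=(\xi^\mu_{li}-f_{\rm in})/\sqrt{f_{\rm in}(1-f_{\rm in})}$, and let $z^\mu_l=(X_lw_l)_\mu$. The operator norm of $X_l$ is $O(\sqrt P)$, both in mean and with high probability. Admissibility means $\|w_l\|_\infty\le n^{-5/14}$.

Given pattern $\mu$, the variable $y_l-z^\mu_l$ is a sum of independent centred terms whose third absolute moments add up to $o(1)$. Its variance is $s^2+c\sum_iw_{li}^2x^\mu_{li}$ for a constant $c$. Uniformly over admissible weights,

$$\sum_\mu\Big(\sum_iw_{li}^2x_{li}^\mu\Big)^2\le\|X_l\|_{\rm op}^2\|w_l\|_\infty^2=o(P).$$

By the Berry–Esseen theorem, for all but $o(P)$ patterns each $y_l$ is within $o(1)$ of $\mathcal N(z^\mu_l,s^2)$ in Kolmogorov distance.

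The sections of $\{F=1\}$ along any coordinate are half-lines, so we can replace the independent variables $y_l$ by Gaussians one at a time. For these patterns the firing probability is therefore $V(z^\mu)+o(1)$, uniformly in $F$, where

$$V(z)=\mathbb E\,F(z+s\gamma).$$

Define the regions of reliable recall and the *cost* of $F$ by

$$A_+=\{V\ge\Phi(\kappa)\},\qquad A_-=\{V\le\Phi(-\kappa)\},\qquad \mathcal C(F)=\mathbb E\,\mathrm{dist}(Z,A_\sigma)^2 .$$

The total variation distance between $\mathcal N(z,s^2I)$ and $\mathcal N(z',s^2I)$ is $2\Phi(|z-z'|/2s)-1$. Consequently

$$\mathrm{dist}(A_+,A_-)\ge2\kappa s. \tag{10}$$

### 3. A necessary condition for storage

Let $\mathcal W_n$ be a deterministic set of admissible unit vectors. Suppose that $\sup_{w\in\mathcal W_n}\gamma\cdot w\le(\omega+o(1))\sqrt n$ in probability. For the set of all admissible vectors, this holds with $\omega^2=1/2$, because $\gamma\cdot w\le|\gamma_+|$. For vectors of limiting shape $\eta$, it holds with $\omega=\mathbb E[\zeta\eta(\zeta)]$, by the rearrangement inequality.

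Let $\mathcal P$ be the set of laws of pairs $(\sigma,Y)$ that can be realized together with $(\sigma,Z)$ so that $\mathbb E|Y-Z|^2\le\omega^2/\alpha$. This set is convex and weakly compact. For a bounded function $\psi(\sigma,z)$ with three bounded derivatives, put

$$M(\psi)=\sup_{w_1,\dots,w_K\in\mathcal W_n}\frac1P\sum_\mu\psi(\sigma^\mu,z^\mu).$$

**Lemma 1.** *$M(\psi)$ concentrates about its mean. The mean changes by $o(1)$ if the entries of the $X_l$ are replaced by standard Gaussians. Moreover, $\limsup\mathbb EM(\psi)\le\max_{\nu\in\mathcal P}\int\psi\,d\nu$.*

*Proof.* Changing one pattern changes $M$ by $O(1/P)$, so McDiarmid's inequality gives concentration.

For the replacement we use Lindeberg's method, as in [17]. Restrict each $w_l$ to a $\delta$-net of $\mathcal W_n$ with at most $(3/\delta)^n$ points. This changes $\mathbb EM$ by $O(\delta)$. Next replace the maximum by $(\beta P)^{-1}\ln\sum_w\exp(\beta\sum_\mu\psi)$, at a cost $O(\beta^{-1}\ln(3/\delta))$. The third derivative of this expression in one matrix entry is $O_\beta(P^{-1}n^{-15/14})$. Swapping all $KnP$ entries therefore changes its mean by $O_\beta(n^{-1/14})$. Let $n\to\infty$, then $\beta\to\infty$, then $\delta\to0$.

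Now let the entries be Gaussian, and let $\ell$ be the Lipschitz constant of $\psi$. Then

$$P\,M=\sup_{w,Y}\ \min_{|v_l|\le\ell\sqrt P}\ \Big[\sum_\mu\psi(\sigma^\mu,Y^\mu)+\sum_lv_l\cdot(X_lw_l-Y_l)\Big].$$

Adding $\sum_l|v_l|\zeta_l$, with independent normal variables $\zeta_l$, changes the mean by $O(\sqrt P)$.

Gordon's inequality [11] concerns two centred Gaussian families indexed by pairs $(i,j)$. Suppose their covariances agree when $i=i'$, and the first has covariances at least as large when $i\neq i'$. Then, after any common deterministic shift, the first has the smaller $\mathbb E\max_i\min_j$.

We apply it, given the labels, with $i=(w,Y)$ and $j=v$, to

$$\sum_l\big(v_l\cdot X_lw_l+|v_l|\zeta_l\big)\qquad\text{and}\qquad\sum_l\big(|v_l|\,\gamma_l\cdot w_l+v_l\cdot h_l\big),$$

where $\gamma_l\in\mathbb R^n$ and $h_l\in\mathbb R^P$ are independent standard Gaussian vectors. The difference of the covariances is

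$$\sum_l\big(|v_l||v_l'|-v_l\cdot v_l'\big)(1-w_l\cdot w_l'),$$

which is non-negative and vanishes when $w=w'$.

For the second family, the minimum over $v$ equals

$$\sum_\mu\psi(\sigma^\mu,Y^\mu)-\ell\sqrt P\sum_l\big(|Y_l-h_l|-\gamma_l\cdot w_l\big)_+ .$$

By the Lipschitz property, this is at most the supremum of $\sum_\mu\psi$ under the constraints $|Y_l-h_l|\le(\omega+o(1))\sqrt n$. These imply $P^{-1}\sum_\mu|Y^\mu-h^\mu|^2\le\omega^2/\alpha+o(1)$. The empirical law of $(\sigma^\mu,h^\mu)$ tends to that of $(\sigma,Z)$. Every limit of empirical laws of such $(\sigma^\mu,Y^\mu)$ therefore lies in $\mathcal P$. ∎

**Lemma 2.** *If $\alpha$ is attainable with weights in $\mathcal W_n$ and readouts in a given class, then $\alpha\,\mathcal C(F)\le\omega^2$ for some almost-everywhere limit $F$ of readouts of that class.*

*Proof.* With high probability, all empirical laws of $(\sigma^\mu,z^\mu)$ lie in a fixed compact set of laws with bounded second moment. Each law outside $\mathcal P$ is strictly separated from $\mathcal P$ by a smooth test function. Finitely many such functions suffice for the part of the compact set outside a given open neighbourhood of $\mathcal P$. By Lemma 1, the empirical laws approach $\mathcal P$ uniformly in the weights.

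We can thus choose a sequence of successful neurons whose empirical laws converge to some $\nu\in\mathcal P$. Bounded monotone functions are compact in $L^1_{\rm loc}$, so along a subsequence the readouts converge almost everywhere to a readout $F$. The corresponding functions $V$ converge locally uniformly.

By Section A2, $Y\in A_\sigma$ holds $\nu$-almost surely. Hence $\mathcal C(F)\le\mathbb E|Y-Z|^2\le\omega^2/\alpha$. ∎

### 4. A sufficient condition for storage

**Lemma 3.** *Let $F$ be a readout and $\eta$ a non-constant Lipschitz shape. Let $R(\sigma,z)\in\mathbb R^K$ be Lipschitz in $z$ and equivariant under permutations of the branches. Suppose that $Z+R(\sigma,Z)\in A_\sigma$ almost surely, and that*

$$\mathbb E\,\eta'(\zeta)^2\ \mathbb E|\nabla R|^2<\mathbb E|R|^2. \tag{11}$$

*Then $\alpha=\omega^2/\mathbb E|R|^2$ is attainable with readout $F$ and shape $\eta$.*

*Proof.* Start with Gaussian matrices. We may mollify and rescale $R$ and $\eta$ so that their derivatives are Lipschitz. This can be done keeping (11) and the value of $\alpha$, and it perturbs the laws of $Z+R$ and $\eta(\zeta)$ arbitrarily little.

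Note that $\omega=\mathbb E\eta'(\zeta)$ and $P\,\mathbb ER_l^2=\omega^2n$. From independent standard Gaussian vectors $p_l^0$, iterate

$$\begin{aligned}
w_l^t&=\eta(p_l^t)/\sqrt n,\\
h_l^t&=X_lw_l^t-R_l(\sigma,h^{t-1}),\\
p_l^{t+1}&=\big[X_l^{\top}R_l(\sigma,h^t)-P\,\mathbb E[\partial_lR_l]\,w_l^t\big]/(\omega\sqrt n).
\end{aligned}$$

Functions act row by row, and the term containing $h^{-1}$ is omitted.

This is approximate message passing on a star graph, with the Onsager coefficients replaced by their limits. We use its state evolution [15, Theorem 1]. For any fixed number of steps, the empirical laws of the iterates converge, with their second moments, to centred Gaussian laws. These are independent across branches and of the labels, and satisfy

$$\mathbb E\,h_l^th_l^{t'}=\mathbb E\,\eta(p_l^t)\eta(p_l^{t'}),\qquad \mathbb E\,p_l^{t+1}p_l^{t'+1}=\frac{\mathbb E\,R_l(\sigma,h^t)R_l(\sigma,h^{t'})}{\mathbb ER_l^2}.$$

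In particular, all variances equal one.

Suppose two standard Gaussian vectors $Z,Z'$ have independent, jointly Gaussian coordinate pairs with correlations at least $1-\delta$. The Hermite expansion then gives $\mathbb E(\psi(Z)-\psi(Z'))^2\le2\delta\,\mathbb E|\nabla\psi|^2$. Apply this first to $R_l$ and then to $\eta$. The numbers $\delta_t=1-\mathbb E\,h_l^th_l^{t+1}$ satisfy

$$\delta_{t+1}\le\delta_t\ \mathbb E\eta'^2\ \frac{\mathbb E|\nabla R|^2}{\mathbb E|R|^2},$$

so $\delta_t\to0$ by (11).

For large $t$, the branch inputs $X_lw_l^t=h_l^t+R_l(\sigma,h^{t-1})$ therefore have a joint law with the labels arbitrarily close to that of $Z+R(\sigma,Z)$. Truncating and normalizing $w_l^t$ makes it admissible, and moves it by $o(1)$ in norm.

To return to binary inputs, let $\mathcal W_n$ consist of the admissible vectors whose shape is within $\delta$ of $\eta$. Take a smooth $\psi$ with values in $[0,1]$, equal to 1 on $A_\sigma$ and to 0 at distance more than $\delta$ from it. We have shown that $M(\psi)\to1$ for Gaussian inputs. By Lemma 1, the same holds for binary inputs. Let $\delta\to0$ slowly and apply Section A2. ∎

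## Appendix B: Arbitrary dendritic trees

### 1. Proof of Theorem 1(a)

For all real $d,d'$ we have $fd^2+(1-f)d'^2\ge f(1-f)(d+d')^2$. With (10), this gives $\mathcal C(F)\ge\bar\kappa^2s^2$ for every readout. The two upper bounds follow from Lemma 2 and (9). For $K=1$, every non-constant readout is a threshold function, so $\mathcal C(F)\ge\Psi(\kappa s,1)$.

For the lower bound, let $e=(1,\dots,1)/\sqrt K$, and let $\theta$ be the minimizer in $\Psi(\kappa s,1)$. Apply Lemma 3 with

$$F=\mathbf 1\{\theta+e\cdot y>0\},\qquad R=\sigma\big(\kappa s-\sigma(\theta+e\cdot z)\big)_+e,\qquad\eta(t)=\sqrt2\,t_+ .$$

Here $\omega^2=1/2$ and $\mathbb E\eta'^2=1$. Condition (11) reads $\mathbb P(a>0)<\Psi(\kappa s,1)$, which holds by (8). ∎

### 2. A narrow transition layer forces a flat boundary

In the rest of this appendix, lengths are measured in units of $s$. Thus $V(z)=\mathbb EF(z+\gamma)$ and $Z\sim\mathcal N(0,\varepsilon^2I)$, with $\varepsilon=1/s\le1$. The constants $c,C>0$ depend only on $\kappa$ and $f$.

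**Lemma 4.** *Let $z_\pm\in A_\pm$ satisfy $|z_+-z_-|\le2\kappa+\delta$, with $0\le\delta\le1$. Let $o$ be their midpoint and $e_0$ the unit vector from $z_-$ to $z_+$. Then $\mathcal E(z)=V(z)-\Phi(e_0\cdot(z-o))$ satisfies*

$$|\nabla\mathcal E(z)|^2+|\nabla^2\mathcal E(z)|^2\le C\delta\,e^{C|z-o|^2}\qquad\text{for all }z .$$

*Proof.* Write $y=o+te_0+y'$ with $y'\perp e_0$, and let $\mathbb E'$ average over a standard Gaussian $y'$. Put $D=F-\mathbf 1\{t>0\}$ and $\ell=|z_+-z_-|\in[2\kappa,2\kappa+\delta]$. The sign of $D$ is opposite to that of $t$, so

$$\mathbb E'\!\int|D|\,\big|\phi(t-\tfrac\ell2)-\phi(t+\tfrac\ell2)\big|\,dt=2\Phi(\tfrac\ell2)-1-\big[V(z_+)-V(z_-)\big]\le\delta .$$

The kernel equals $2e^{-\ell^2/8}\sinh(\ell|t|/2)\,\phi(t)$, which is at least $c|t|\phi(t)$. Hence

$$I(y')=\int|D|\,|t|\,\phi(t)\,dt\qquad\text{satisfies}\qquad\mathbb E'I\le C\delta .$$

Next, $\int|D|e^{-t^2/3}dt\le C\sqrt I$. Indeed, the region $|t|\le\sqrt I$ contributes at most $2\sqrt I$. The region $\sqrt I<|t|\le1$ contributes at most $CI/\sqrt I$. The region $|t|>1$ contributes at most $C\sqrt I$ by Cauchy–Schwarz.

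For $j\le2$ we have $|\phi^{(j)}(t-\tau)|\le Ce^{C\tau^2}e^{-t^2/3}$. The functions $M_j(y')=\int D\,\phi^{(j)}(t-\tau)\,dt$ therefore obey

$$\mathbb E'M_j^2\le C\delta\,e^{C\tau^2}.$$

At $z=o+\tau e_0+h$ with $h\perp e_0$,

$$\partial_\tau^j\mathcal E=(-1)^j\,\mathbb E'[M_jL_h],\qquad L_h=e^{h\cdot y'-|h|^2/2}.$$

Contract a derivative of $L_h$ in $h$, of order 0, 1 or 2, with a tensor $Q$ of unit norm. The result is $L_h\,p(y'-h)$, where $p(y')$ is $1$, $Q\cdot y'$ or $y'^\top Qy'-\mathrm{tr}\,Q$. Its mean square is

$$e^{|h|^2}\,\mathbb E'p(y'+h)^2\le Ce^{|h|^2}(1+|h|)^4,$$

whatever the dimension. Cauchy–Schwarz and the supremum over $Q$ now bound each block of $\nabla\mathcal E$ and $\nabla^2\mathcal E$ as claimed. ∎

### 3. Proof of Theorem 1(b)

By Lemma 2 and part (a), it suffices to show that for small $\varepsilon$, uniformly in $K$ and $F$,

$$\mathcal C(F)\ge\Psi(\kappa,\varepsilon^2).$$

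By (9), we may assume $\mathcal C(F)\le\kappa^2+1$. Then $F$ is not almost everywhere constant. Since it is monotone, $\nabla V$ has non-negative entries and never vanishes. Write $\hat n=\nabla V/|\nabla V|$.

*Step 1: signed distances.* Let $d_\pm$ be the signed distance to $A_\pm$, negative inside. These functions are 1-Lipschitz. Almost everywhere, $\nabla d_\pm(z)=\mp\hat n(z')$, where $z'$ is the point of $\partial A_\pm$ nearest to $z$. Define the excess width

$$\delta(z)=d_+(z)+d_-(z)-2\kappa,\qquad\bar\delta=\mathbb E\,\delta(Z).$$

For each $z$ there are points $z_\pm\in A_\pm$, both within $\max_\pm|d_\pm(z)|$ of $z$, such that

$$|z_+-z_-|\le2\kappa+\delta(z). \tag{12}$$

If $z$ lies in neither region, take the two nearest points. If $z\in A_+$, take the nearest point $z_-\in A_-$, and let $z_+$ be the point of the segment $[z,z_-]$ at distance $|d_+(z)|$ from $z$. The case $z\in A_-$ is symmetric.

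By (10) and (12), $\delta\ge0$. The means $m_\pm=\mathbb Ed_\pm(Z)$ are bounded above because the cost is bounded. Their sum is at least $2\kappa$, so $|m_\pm|\le C$.

*Step 2: gain and loss.* Take the direction of $\mathbb E\nabla V(Z)$ as the first axis, and write $z=(z_1,z_\perp)$. In the original coordinates, both this direction and $\hat n$ have non-negative entries. Hence $\hat n_1\ge0$ everywhere. Put

$$\mathcal T=\mathbb E|\nabla_\perp d_+(Z)|^2+\mathbb E|\nabla_\perp d_-(Z)|^2 .$$

For $d=d_\pm$, the derivative $\partial_1d$ has constant sign, and $|\partial_1d|\ge1-|\nabla_\perp d|^2$. Correlating $d$ with $Z_1$ gives

$$\mathrm{Var}\,d\ge\varepsilon^2(\mathbb E\,\partial_1d)^2\ge\varepsilon^2(1-2\mathcal T).$$

Since $d$ is 1-Lipschitz, martingale representation expresses $d(Z)-\mathbb Ed$ as a Brownian motion stopped by time $\varepsilon^2$. It is therefore dominated by $\varepsilon\zeta$ in convex order. With $m=\mathbb Ed$ and $(\cdot)_-$ the negative part, we obtain

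$$\mathbb E(d)_+^2=m^2+\mathrm{Var}\,d-\mathbb E(d)_-^2\ \ge\ \mathbb E(m+\varepsilon\zeta)_+^2-2\varepsilon^2\mathcal T .$$

Average over the label, and use $m_++m_-=2\kappa+\bar\delta$ and (8):

$$\mathcal C(F)\ge\Psi(\kappa+\bar\delta/2,\varepsilon^2)-2\varepsilon^2\mathcal T\ \ge\ \Psi(\kappa,\varepsilon^2)+4f(1-f)\kappa\bar\delta-2\varepsilon^2\mathcal T. \tag{13}$$

It remains to prove that $\mathcal T\le C\bar\delta$.

*Step 3: good lines.* Let $\mathbb E_1$ average over $Z_1$ at fixed $z_\perp$. Set

$$\delta_*(z_\perp)=\min_{|z_1|\le1}\delta(z_1,z_\perp),\qquad\text{so that}\qquad\mathbb E\delta_*\le2\bar\delta .$$

Call $z_\perp$ *good* if $\delta_*\le1$ and $|\mathbb E_1d_+-m_+|\le1$. The inequalities of Markov, Chebyshev and Poincaré give

$$\mathbb P(\text{not good})\le2\bar\delta+\varepsilon^2\mathcal T. \tag{14}$$

Fix a good $z_\perp$. At the point that attains $\delta_*$, both $|d_+|$ and $|d_-|$ are at most $C$. Apply (12) and Lemma 4 there. We obtain a direction $e_0$, a centre $o$ within $C$ of $(0,z_\perp)$, and an error $\mathcal E$ controlled by $\delta_*$.

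For any $z=(z_1,z_\perp)$ on this line, the nearest boundary points $z'$ lie within $C+2|z_1|$ of $o$. At such a point,

$$\nabla V(z')=\phi\big(e_0\cdot(z'-o)\big)e_0+\nabla\mathcal E(z').$$

For non-zero vectors, $\big|p/|p|-p'/|p'|\big|\le2|p-p'|/|p'|$. Hence $|\hat n(z')-e_0|^2\le C\delta_*e^{Cz_1^2}$. For small $\varepsilon$ we have $\mathbb E_1e^{CZ_1^2}\le2$, and so

$$\mathbb E_1|\nabla_\perp d_\pm|^2\le2|e_{0\perp}|^2+C\delta_* . \tag{15}$$

*Step 4: the local directions agree.* Let $\bar V(z_\perp)=\mathbb E_1V$. On a good line, Lemma 4 gives

$$\nabla\bar V=(\mathbb E_1\phi)\,e_{0\perp}+O(\sqrt{\delta_*}),\qquad \nabla^2\bar V=(\mathbb E_1\phi')\,e_{0\perp}e_{0\perp}^\top+O(\sqrt{\delta_*}).$$

Here $\phi$ and $\phi'$ are evaluated at $e_0\cdot(z-o)$, and $\mathbb E_1\phi\ge c$. Therefore

$$|e_{0\perp}|^2+|\nabla^2\bar V|^2\le C\big(|\nabla\bar V|^2+\delta_*\big). \tag{16}$$

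On every line, good or not, $|\nabla^2\bar V|^2\le2$. This is Bessel's inequality applied to $\nabla^2V=\mathbb E[F(z+\gamma)(\gamma\gamma^\top-I)]$.

By the choice of the first axis, $\mathbb E\nabla\bar V=0$. The Gaussian Poincaré inequality, with (14) and (16), yields

$$\mathbb E|\nabla\bar V|^2\le\varepsilon^2\,\mathbb E|\nabla^2\bar V|^2\le C\varepsilon^2\big(\mathbb E|\nabla\bar V|^2+\bar\delta+\varepsilon^2\mathcal T\big).$$

For small $\varepsilon$, it follows that $\mathbb E|\nabla\bar V|^2\le C(\bar\delta+\varepsilon^2\mathcal T)$.

Insert this into (16) and (15), and use (14) for the remaining lines. The result is $\mathcal T\le C(\bar\delta+\varepsilon^2\mathcal T)$, so $\mathcal T\le C\bar\delta$ for small $\varepsilon$. The last two terms of (13) then have a non-negative sum once $\varepsilon$ is small enough. None of the smallness conditions involves $K$ or $F$. ∎

## Appendix C: Large number of dendritic branches

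We prove Theorem 2, returning to the original units. When the profiles differ between branches, the $\Gamma$'s denote averages over $l$.

### 1. Comparison with the perceptron

Let $c_j$ be the squared coefficient of $\bar g$ on the $j$th orthonormal Hermite polynomial. By Mehler's formula, the corresponding squared coefficient of $g(\sqrt{1+s^2}\,\cdot)$ is $(1+s^2)^jc_j$. Thus

$$\Gamma_0=\sum_{j\ge1}c_j,\qquad\Gamma_1=\sum_{j\ge1}jc_j,\qquad\Gamma_s=\sum_{j\ge1}\big[(1+s^2)^j-1\big]c_j . \tag{17}$$

Since $(1+s^2)^j-1\ge js^2+(j-1)s^4$, we have

$$\Gamma_0\le\Gamma_1,\qquad\Gamma_s\ge s^2\Gamma_1+s^4(\Gamma_1-\Gamma_0).$$

These inequalities pass to averages and limits. With (8) and the homogeneity of $\Psi$, they give

$$\Psi(\kappa\sqrt{\Gamma_s},\Gamma_0)\ge\Gamma_1\Psi(\kappa s,1)+(\bar\kappa^2s^4-1)(\Gamma_1-\Gamma_0). \tag{18}$$

The inequality is strict when $\Gamma_0<\Gamma_1$, because $\mathbb P(a>0)<1$ for $S>0$. For a single profile, $\Gamma_0=\Gamma_1$ only if $g$ is affine.

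### 2. Linearization

Take an $L$-regular readout. The functions $\bar g_l'$, $\bar g_l''$, $v_l$ and $v_l'$ are bounded in terms of $L$ and $s$. So are the third absolute central moments of $g_l(z+s\zeta)$. Also, $\Gamma_s$ is bounded below, since $\Gamma_0+\Gamma_s\ge1/L$ and $\Gamma_s\ge s^2\Gamma_0$. Put

$$m(z)=\frac{\sum_l\bar g_l(z_l)-T}{\sqrt K},\qquad \bar v(z)=\frac1K\sum_lv_l(z_l).$$

By Hoeffding's inequality, outside an event of probability $O(e^{-c\sqrt K})$,

$$\big||\nabla m(Z)|^2-\Gamma_1\big|+|\bar v(Z)-\Gamma_s|\le K^{-1/4}.$$

A displacement $h$ changes $m$ by $\nabla m\cdot h+O(|h|^2/\sqrt K)$, and changes $\bar v$ by $O(|h|/\sqrt K)$. Outside the exceptional event, the Berry–Esseen theorem therefore gives

$$V(Z+h)=\Phi\Big(\frac{m(Z)+\nabla m(Z)\cdot h}{\sqrt{\Gamma_s}}\Big)+o(1),\qquad\text{uniformly for }|h|\le K^{1/8}. \tag{19}$$

### 3. Upper bounds

By Helly's theorem, the limit readouts in Lemma 2 are again $L$-regular, apart from their values on ties $\sum_lg_l=T$. Ties do not affect (19).

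Consider a sequence of such readouts with $K\to\infty$ and bounded cost. Along a subsequence, $\Gamma_0$, $\Gamma_1$ and $\Gamma_s$ converge, and $\mathbb Em(Z)\to\theta\in[-\infty,\infty]$. By the central limit theorem, $m(Z)-\mathbb Em(Z)$ tends in law to $\sqrt{\Gamma_0}\,\zeta$.

Because the cost is bounded, $\mathrm{dist}(Z,A_\sigma)\le K^{1/8}$ with probability tending to one. On that event, (19) implies

$$|\nabla m(Z)|\ \mathrm{dist}(Z,A_\sigma)\ge\kappa\sqrt{\Gamma_s}-\sigma m(Z)-o(1).$$

Fatou's lemma shows that $\theta$ is finite and that

$$\Gamma_1\liminf\mathcal C(F)\ge\Psi(\kappa\sqrt{\Gamma_s},\Gamma_0)>0 .$$

With Lemma 2, this proves (5). With (18) as well, it proves part (a) and the strict comparison in part (b).

### 4. Equality

Let all branches have profile $g$. Choose $T$ so that $\mathbb Em(Z)$ is the minimizer in (3). With $\delta_K\to0$ slowly enough, set

$$R^0=\frac{\sigma a_K\nabla m}{\Gamma_1},\qquad a_K=\min\Big\{\big(\kappa\sqrt{\Gamma_s}+\delta_K-\sigma m\big)_+,\ K^{1/10}\Big\}.$$

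By (19) and Gaussian concentration of $m(Z)$, we have $Z+R^0\in A_\sigma$ except with probability $O(e^{-K^c})$.

Since $|\nabla m|^2\to\Gamma_1$, $|\nabla^2m|^2\to\Gamma_2$ and $\|\nabla^2m\|_{\rm op}=O(K^{-1/2})$, differentiation gives

$$\mathbb E|R^0|^2\to\frac\Psi{\Gamma_1},\qquad\mathbb E|\nabla R^0|^2\to\mathbb P(a>0)+\frac{\Psi\,\Gamma_2}{\Gamma_1^2}. \tag{20}$$

To remove the exceptional event, let

$$r=\mathrm{dist}(z+R^0,A_\sigma),\qquad R=R^0+\sigma r\,(1,\dots,1).$$

Monotonicity of $V$ gives $z+R\in A_\sigma$ for every $z$. The function $r$ has a Lipschitz constant polynomial in $K$, and vanishes outside a set of probability $O(e^{-K^c})$. Hence $K\,\mathbb E(r^2+|\nabla r|^2)\to0$, and (20) also holds for $R$.

Under (6), condition (11) therefore holds for large $K$. Lemma 3 gives attainable loads that tend to $\omega^2\Gamma_1/\Psi$. ∎

## Appendix D: Small dendritic threshold

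We prove Theorem 3. Write $\Psi_0=\Psi(\kappa s,1)$, and let $\mathcal L(q)=\ln(\Gamma_1/\Psi)$ for the profile $g(b(q)+q\,\cdot)$. By (5), the capacity at shape $\eta$ is at most

$$J(\eta)=\omega^2e^{\mathcal L(q)}.$$

We maximize $J$, and then check that the maximum is attained as a capacity.

### 1. Expansion in the gain

Split $g$ into a smooth compactly supported part and a part that vanishes near $b_0$. The mean output and the $\Gamma$'s are built from Gaussian integrals. The terms that involve the second part vanish with all their derivatives at $q=0$. By the implicit function theorem, $b(q)$ extends to a smooth even function near $q=0$. The same then holds for each $\Gamma/q^2$, and for $\mathcal L$.

Up to an affine change of its output, the profile is

$$y+\frac{q\,g''(b_0)}{2g'(b_0)}\,y^2+O(q^2)\qquad\text{in Gaussian }L^2 .$$

Put $\beta=(g''(b_0)/g'(b_0))^2$. From (17) and evenness,

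$$\frac{\Gamma_0}{\Gamma_1}=1-\frac{\beta q^2}2+O(q^4),\qquad\frac{\Gamma_s}{\Gamma_1}=s^2+\frac{s^4\beta q^2}2+O(q^4),\qquad\frac{\Gamma_2}{\Gamma_1}=O(q^2).$$

Equations (7) and (8) now give

$$\mathcal L(q)=-\ln\Psi_0-\frac{\beta\chi}{2\Psi_0}q^2+O(q^4),\qquad q\mathcal L'(q)=-\frac{\beta\chi}{\Psi_0}q^2+O(q^4). \tag{21}$$

For every $q>0$, (9) and (17) also give $e^{\mathcal L(q)}\le1/(\bar\kappa^2s^2)$.

### 2. The optimal shape

Let $I_j(B)=\mathbb E(\zeta-B)_+^j$ and $\eta_B(t)=(t-B)_+/\sqrt{I_2}$. This shape has mean $m_B=I_1/\sqrt{I_2}$, and $\omega_B^2=H(B)^2/I_2$. Differentiation gives

$$(\ln m_B)'=\frac{I_1^2-HI_2}{I_1I_2}<0,\qquad(\ln\omega_B^2)'=\frac{2B(\phi I_1-H^2)}{HI_2}, \tag{22}$$

where the first sign follows from Cauchy–Schwarz. Thus $m_B$ decreases from 1 to 0.

The constant shape has $\omega=0$. Any other shape has mean $m_B$ for exactly one $B$, and

$$\mathbb E[\zeta\eta]=\mathbb E[(\zeta-B)\eta]+Bm_B\le\sqrt{I_2}+Bm_B,$$

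with equality only for $\eta=\eta_B$. The gain $q$ depends on the shape only through its mean. Every maximizer of $J$ is therefore some $\eta_B$, which is a truncated Gaussian with $p_0=\Phi(B)$.

The function $\omega_B^2$ has its unique maximum $1/2$ at $B=0$, and tends to zero as $|B|\to\infty$. Since $e^{\mathcal L}$ is bounded, maximizers of $J$ exist. By (21), they tend to $B=0$ as $\theta_d\to0$.

In that limit, the left side of (6) tends to $\mathbb P(a>0)/\Psi_0$, which is below 1 by (8). Theorem 2(b) shows that $\alpha^{\rm sym}=\max J$ for small $\theta_d$, with the same maximizers.

These capacities are realized by neurons of the form (1). Rescale each $W_l$ so that $b_l$ in (2) has the required value, which gives $q_l=q+o(1)$. The estimates of Appendix C are uniform under the $O(K^{-1/2})$ shift of $b$ that adjusts the threshold.

### 3. Capacity and silent synapses

At a maximizer, $(\ln\omega_B^2)'=q\mathcal L'(q)\,(\ln m_B)'$. Near $B=0$, (22) reads

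$$(\ln\omega_B^2)'=-2\Big(1-\frac2\pi\Big)B+O(B^2),\qquad(\ln m_B)'=-\sqrt{\frac\pi2}\Big(1-\frac2\pi\Big)+O(B).$$

Since $m_0=1/\sqrt\pi$, we have $q^2=\pi c_0^2\theta_d^2\,(1+O(B))$. With (21) and $\Lambda=\pi c_0^2\beta\chi/(2\Psi_0)$, the stationarity condition gives

$$B=-\sqrt{\pi/2}\ \Lambda\theta_d^2+O(\theta_d^4).$$

Substituting into $p_0=\Phi(B)$ and into $J$ gives the two expansions of Theorem 3. ∎

## References

[1] C. Lauditi, E. M. Malatesta, F. Pittorino, C. Baldassi, N. Brunel and R. Zecchina, *Impact of dendritic non-linearities on the computational capabilities of neurons*, arXiv:2407.07572.

[2] A. Polsky, B. W. Mel and J. Schiller, Nat. Neurosci. **7**, 621 (2004).

[3] P. Poirazi and B. W. Mel, Neuron **29**, 779 (2001).

[4] C. Baldassi, E. M. Malatesta and R. Zecchina, Phys. Rev. Lett. **123**, 170602 (2019).

[5] J. A. Zavatone-Veth and C. Pehlevan, *Activation function dependence of the storage capacity of treelike neural networks*, arXiv:2007.11136.

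[6] B. L. Annesi, E. M. Malatesta and F. Zamponi, *Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks*, arXiv:2410.06717.

[7] E. Gardner, J. Phys. A **21**, 257 (1988).

[8] N. Brunel, V. Hakim, P. Isope, J.-P. Nadal and B. Barbour, Neuron **43**, 745 (2004).

[9] R. Rubin, L. F. Abbott and H. Sompolinsky, *Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity*, arXiv:1705.01502.

[10] S. Bubeck and M. Sellke, *A universal law of robustness via isoperimetry*, arXiv:2105.12806.

[11] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[12] M. Stojnic, *Another look at the Gardner problem*, preprint (2013); *Capacity of the treelike sign perceptrons neural networks with one hidden layer – RDT based upper bounds*, preprint (2023).

[13] A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks*, arXiv:2206.06526.

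[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[15] C. Gerbelot and R. Berthier, *Graph-based approximate message passing iterations*, arXiv:2109.11905.

[16] E. Mossel and J. Neeman, Ann. Probab. **43**, 971 (2015); R. Eldan, Invent. Math. **201**, 561 (2015).

[17] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.
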